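# Learning Over Social Networks with Local Beliefs: An Exact Linear Programming Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Social learning strategies usually require each agent to keep a belief over all states of the environment, of which there may be exponentially many. We study a diffusion strategy in which each agent keeps a belief over its local state only. We assume a finite undirected network, symmetric weights with self-weights of at least one half, and positive priors and likelihoods on finite sets. We show that the beliefs converge almost surely, and that a local state is discarded if, and only if, an explicit linear program excludes it. No deterministic anonymous protocol discards more, whatever its memory and message size, if it must retain the truth on all networks and under arbitrary dependence among the agents' signals. The learning time is bounded above, and for suitable priors below, by powers of a conditioning measure of the program, with no further dependence on the network size. We apply the results to hidden matchings, expander networks, and general catalogs of sensors.**

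***Index Terms*—Diffusion adaptation, non-Bayesian learning, local beliefs, linear programming, anonymous networks.**

## I. Introduction

A basic question about social networks is how much a group of agents can discover through simple exchanges of opinion. In non-Bayesian learning, each agent applies Bayes' rule to a private signal and pools the result with the beliefs of its neighbors. The pooling is usually arithmetic [1], [2] or geometric [3], [4], and the two choices are compared in [5]. In all these works, every agent stores a probability for every state. This is infeasible when the state has many components: a network that must pair $n$ sensors with $n$ targets faces $n!$ states. Partial sharing [6], [7] shortens the messages but leaves the full belief at each agent.

Our starting point is the diffusion strategy of Zhao and Sayed [1], in which agents average their updated beliefs. The work closest to ours in its aim is [8]. There, agents hold marginal densities, combine them geometrically, and converge to the optimal set of an estimation objective. In this article, we ask which false hypotheses agents with local beliefs can eliminate, how long this takes, and whether more sophisticated agents could eliminate more.

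For finite undirected networks, under the weight and positivity conditions of Sections II and III, we obtain the following answers. Diffusion eliminates exactly the local states excluded by a linear program (Theorem 1). The conditioning of that program bounds the learning time from above and, for suitable priors, from below (Theorem 2). No deterministic anonymous protocol eliminates more if it must retain the truth on all networks and under arbitrary dependence among agents (Theorem 3). On networks with bounded degrees and local state sets, a version of this optimality holds in finite time, with an overhead that is exponential in the competitor's running time but independent of the network size (Theorem 4).

Several ingredients come from earlier work. The use of a Kullback-Leibler risk with Jensen's inequality follows [1], and our passage to the limit follows the analysis of iterative scaling in [9]. The linear program is defined over the local polytope of graphical models [10], for which message-passing solvers with known data are available [11]. Our impossibility proofs use graph covers, introduced for anonymous computation in [12] and related to fractional solutions in [13]. Related optimality properties of linear programming are known for noiseless distributed and constant-time constraint satisfaction [14], [15]. The contribution here is that a fixed belief-averaging rule, driven by noisy signals, reaches this boundary exactly. We keep the notation of [1] where we can.

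## II. Problem Formulation

Consider $N$ agents on an undirected graph, and let $\mathcal N_k$ denote the neighbors of agent $k$, excluding $k$. Agent $k$ has a finite set $\mathcal X_k$ of *local states*. Each link $\{k,\ell\}$ carries a *question* that both agents understand. It consists of a set $\mathcal B_{k\ell}=\mathcal B_{\ell k}$ of at least two answers and two surjective maps

$$q_{k\ell}:\mathcal X_k\to\mathcal B_{k\ell},\qquad q_{\ell k}:\mathcal X_\ell\to\mathcal B_{k\ell}\tag{1}$$

The set of global states is

$$\Theta\triangleq\{(\theta_1,\dots,\theta_N):\ q_{k\ell}(\theta_k)=q_{\ell k}(\theta_\ell)\text{ on every link}\}\tag{2}$$

For example, each agent may follow a few coordinates of a long vector, and a question may ask for the coordinates that two neighbors share. A local state need not extend to a global one, since an agent may be unable to check whether it does. The true state is $\theta^o\in\Theta$, and agent $k$ wishes to learn $\theta_k^o$.

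At each time $i\ge1$, agent $k$ observes a signal $\xi_{k,i}$ from a finite set. It knows its likelihoods $L_k(s|x)$, $x\in\mathcal X_k$, all of which are at least some $\lambda>0$. The signal has law $L_k^o\triangleq L_k(\cdot|\theta_k^o)$. Signal profiles are independent and identically distributed over time, but may be arbitrarily dependent across agents. Let $\mathcal F_i$ be the σ-algebra generated by the signals up to time $i$. We call the graph, local states, questions, likelihoods, true state, and joint signal law a *model*.

The local states that agent $k$ cannot distinguish from the truth form the set

$$\Theta_k\triangleq\{x\in\mathcal X_k:\ L_k(\cdot|x)=L_k^o\}\tag{3}$$

and we write $\bar\Theta_k=\mathcal X_k\setminus\Theta_k$. The strength of the informative signals is measured by

$$\delta\triangleq\min_k\min_{x\in\bar\Theta_k}\sum_sL_k^o(s)\,[L_k(s|x)-L_k^o(s)]^2\in(0,1]\tag{4}$$

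with $\delta=1$ if every $\bar\Theta_k$ is empty. We let $M$ be an upper bound on the sizes $|\mathcal X_k|$.

A *profile* $\nu=(\nu_k)$ consists of a probability distribution on each $\mathcal X_k$. Let $\nu_{k\ell}(b)$ be the probability under $\nu_k$ that $q_{k\ell}(x)=b$. Define the polytope

$$\mathcal P\triangleq\{\nu:\ \nu_k(\bar\Theta_k)=0\text{ for all }k,\ \ \nu_{k\ell}=\nu_{\ell k}\text{ on every link}\}\tag{5}$$

It contains the profile $\nu^o$ of point masses at the $\theta_k^o$. Define also

$$\Theta_k^\star\triangleq\Big\{x\in\mathcal X_k:\ \max_{\nu\in\mathcal P}\nu_k(x)>0\Big\}\tag{6}$$

Membership in $\Theta_k^\star$ is decided by a linear program with at most $NM$ variables, however large $\Theta$ is.

## III. Diffusion Social Learning with Local Beliefs

Each agent starts from a prior $\mu_{k,0}$ on $\mathcal X_k$ whose entries are at least some $\beta>0$. The combination weights satisfy

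$$\alpha_{\ell k}=\alpha_{k\ell}>0\ \text{ for }\ell\in\mathcal N_k,\qquad \alpha_{kk}\triangleq1-\sum_{\ell\in\mathcal N_k}\alpha_{\ell k}\ge\frac12\tag{7}$$

One choice that can be computed locally is the lazy Metropolis rule

$$\alpha_{\ell k}=\frac1{2\max\{|\mathcal N_k|,|\mathcal N_\ell|\}}\tag{8}$$

At time $i$, agent $k$ first performs the self-learning step

$$\psi_{k,i}(x)=\frac{\mu_{k,i-1}(x)L_k(\xi_{k,i}|x)}{m_{k,i-1}(\xi_{k,i})},\qquad m_{k,i-1}(s)\triangleq\sum_x\mu_{k,i-1}(x)L_k(s|x)\tag{9}$$

It then sends to each neighbor $\ell$ the distribution $\psi_{k\ell,i}$ of the answer to their question. For each answer $b$, agent $k$ forms the belief it would hold if it adopted its neighbor's probability for $b$ and kept its own conditional beliefs:

$$\psi_{k,i}^{\ell,b}(x)\triangleq\psi_{k,i}(x)\times\begin{cases}\dfrac{\psi_{\ell k,i}(b)}{\psi_{k\ell,i}(b)},&q_{k\ell}(x)=b\\[3mm]\dfrac{1-\psi_{\ell k,i}(b)}{1-\psi_{k\ell,i}(b)},&q_{k\ell}(x)\ne b\end{cases}\tag{10}$$

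This is Jeffrey's rule [16]; a similar completion of partial reports is used in [7]. The social-learning step is the arithmetic average

$$\mu_{k,i}=\alpha_{kk}\,\psi_{k,i}+\sum_{\ell\in\mathcal N_k}\frac{\alpha_{\ell k}}{|\mathcal B_{k\ell}|}\sum_{b\in\mathcal B_{k\ell}}\psi_{k,i}^{\ell,b}\tag{11}$$

All beliefs remain positive, so the recursion is well defined. When all agents share the same two states, it is the strategy of [1]. We say that agent $k$ *discards* $x$ if $\mu_{k,i}(x)\to0$.

The treatment of one answer at a time in (10) matters. Adopting the neighbor's entire answer distribution is a more literal extension of [1], but Example 1 below shows that it can learn less.

## IV. Convergence Analysis

The assumptions of Sections II and III are in force from now on. We write $D(\cdot\|\cdot)$ for the Kullback-Leibler divergence and $\mathrm{TV}$ for the total variation distance, so that Pinsker's inequality reads $D\ge2\,\mathrm{TV}^2$. The disagreement of a profile on a link and its overall *residual* are

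$$\Delta_{k\ell}(\nu)\triangleq\frac1{|\mathcal B_{k\ell}|}\sum_b|\nu_{k\ell}(b)-\nu_{\ell k}(b)|\tag{12}$$

$$R(\nu)\triangleq\frac1N\sum_k\Big[\nu_k(\bar\Theta_k)+\sum_{\ell\in\mathcal N_k}\alpha_{\ell k}\Delta_{k\ell}(\nu)\Big]\tag{13}$$

Thus $R(\nu)=0$ exactly when $\nu\in\mathcal P$. We measure regret against an arbitrary profile:

$$Q_\nu(\mu)\triangleq\frac1N\sum_kD(\nu_k\|\mu_k),\qquad J_0\triangleq Q_{\nu^o}(\mu_0)\tag{14}$$

For uniform priors, $J_0\le\log M$. Finally, let

$$f_{k,i}\triangleq\mathrm{TV}(L_k^o,m_{k,i}),\quad g_{k,i}\triangleq\sum_{\ell\in\mathcal N_k}\alpha_{\ell k}\Delta_{k\ell}(\psi_i),\quad\Lambda_i\triangleq\log\frac1\beta+i\log\frac2\lambda\tag{15}$$

We first show that forecast errors and disagreements both reduce the regret.

*Lemma 1:* For every fixed profile $\nu$ and every $i\ge1$,

$$\mathbb E[Q_\nu(\mu_i)|\mathcal F_{i-1}]\le Q_\nu(\mu_{i-1})-\frac1N\sum_k\mathbb E\Big[2f_{k,i-1}^2+\frac12g_{k,i}^2\,\Big|\,\mathcal F_{i-1}\Big]+\Lambda_iR(\nu)\tag{16}$$

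*Proof:* For the self-learning step, (9) gives

$$\begin{aligned}&\mathbb E[D(\nu_k\|\psi_{k,i})|\mathcal F_{i-1}]-D(\nu_k\|\mu_{k,i-1})\\&\qquad=-D(L_k^o\|m_{k,i-1})+\sum_x\nu_k(x)D(L_k^o\|L_k(\cdot|x))\\&\qquad\le-2f_{k,i-1}^2+\Lambda_i\,\nu_k(\bar\Theta_k)\end{aligned}\tag{17}$$

Here we used Pinsker's inequality and the fact that the divergences in the sum vanish on $\Theta_k$ and are at most $\log(1/\lambda)$ elsewhere.

For the social-learning step, fix $k$ and $x$, and write (11) as

$$\mu_{k,i}(x)=\psi_{k,i}(x)\,\bar u,\qquad\bar u=\sum_jw_ju_j$$

The index $j=0$ has $w_0=\alpha_{kk}$ and $u_0=1$. An index $j=(\ell,b)$ has $w_j=\alpha_{\ell k}/|\mathcal B_{k\ell}|$, and $u_j$ is the ratio in (10). The function

$$\phi(u,v)\triangleq\frac{|u-v|}{\max\{u,v\}}=1-e^{-|\log u-\log v|}$$

is a metric on the positive reals, because $1-e^{-t}$ is increasing and subadditive for $t\ge0$. Hence

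$$g_{k,i}\overset{(a)}\le\sum_{j\ne0}w_j\phi(u_j,1)\overset{(b)}\le\sum_jw_j\phi(u_j,\bar u)\le\sum_jw_j\Big|1-\frac{u_j}{\bar u}\Big|\tag{18}$$

Step (a) holds because $u_j$ is a ratio of two numbers in $(0,1)$ that differ by $|\psi_{k\ell,i}(b)-\psi_{\ell k,i}(b)|$. Step (b) uses the triangle inequality and $1-w_0\le w_0$. Applying Pinsker's inequality to the distributions $(w_j)$ and $(w_ju_j/\bar u)$, we obtain from (18)

$$\log\bar u\ge\sum_jw_j\log u_j+\frac12g_{k,i}^2\tag{19}$$

Multiply (19) by $\nu_k(x)$ and sum over $x$ and $k$. The terms $w_j\log u_j$ that belong to one link and one answer, collected from both ends of the link, add up to

$$\frac{\alpha_{\ell k}}{|\mathcal B_{k\ell}|}\,[\nu_{k\ell}(b)-\nu_{\ell k}(b)]\,[\operatorname{logit}\psi_{\ell k,i}(b)-\operatorname{logit}\psi_{k\ell,i}(b)]\tag{20}$$

where $\operatorname{logit}p=\log(p/(1-p))$ and we used the symmetry of the weights. Since $\psi_{k,i}\ge\lambda\mu_{k,i-1}$ and $\mu_{k,i}\ge\psi_{k,i}/2$, all entries of $\psi_{k,i}$ are at least $e^{-\Lambda_i}$. Each logit in (20) is therefore at most $\Lambda_i$ in absolute value, and

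$$Q_\nu(\mu_i)\le Q_\nu(\psi_i)-\frac1{2N}\sum_kg_{k,i}^2+\frac{\Lambda_i}N\sum_k\sum_{\ell\in\mathcal N_k}\alpha_{\ell k}\Delta_{k\ell}(\nu)\tag{21}$$

Combining (17) and (21) gives (16). ∎

A correct forecast could still come from a mixture of false states. The prevailing-signal assumption of [1], [2] rules this out, and it is known to be dispensable when agents share a common state set [3]. We avoid it by comparing two successive forecasts.

*Lemma 2:* The residuals satisfy

$$\sum_{i\ge1}\mathbb E\,[R(\mu_i)^2]\le\frac{25J_0}{\delta^2}\tag{22}$$

*Proof:* For a random array $z$, let $\|z\|^2\triangleq N^{-1}\sum_{k,i}\mathbb Ez_{k,i}^2$, summed over all times at which the array is defined. Summing (16) with $\nu=\nu^o$ gives $2\|f\|^2+\frac12\|g\|^2\le J_0$. Consequently,

$$2\|f\|+\|g\|\le2\sqrt{J_0},\qquad\|g\|\le\sqrt{2J_0}\tag{23}$$

The update (10) moves $\psi_{k,i}$ by exactly $|\psi_{k\ell,i}(b)-\psi_{\ell k,i}(b)|$ in total variation. By convexity,

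$$\mathrm{TV}(\mu_{k,i},\psi_{k,i})\le g_{k,i}\tag{24}$$

Let $s=\xi_{k,i}$, $m=m_{k,i-1}(s)$, and $m^+=\sum_x\psi_{k,i}(x)L_k(s|x)$. Then

$$\begin{aligned}\sum_x\mu_{k,i-1}(x)[L_k(s|x)-L_k^o(s)]^2&\overset{(a)}=m\,[m^+-L_k^o(s)]+L_k^o(s)[L_k^o(s)-m]\\&\overset{(b)}\le g_{k,i}+f_{k,i}+f_{k,i-1}\end{aligned}\tag{25}$$

where step (a) uses $mm^+=\sum_x\mu_{k,i-1}(x)L_k(s|x)^2$, and step (b) uses $|m^+-m_{k,i}(s)|\le g_{k,i}$, which follows from (24). By (4), the conditional expectation of the left side given $\mathcal F_{i-1}$ is at least $\delta\mu_{k,i-1}(\bar\Theta_k)$. Conditional expectation does not increase $\|\cdot\|$. Thus the array $z_{k,i}=\mu_{k,i}(\bar\Theta_k)$ satisfies $\|z\|\le2\sqrt{J_0}/\delta$.

From (24) we also get $\Delta_{k\ell}(\mu_i)\le\Delta_{k\ell}(\psi_i)+g_{k,i}+g_{\ell,i}$. With (7), this yields

$$R(\mu_i)\le\frac1N\sum_k(z_{k,i}+2g_{k,i})$$

The square root of the left side of (22) is therefore at most $\|z\|+2\|g\|\le5\sqrt{J_0}/\delta$. ∎

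We can now determine what the agents learn.

*Theorem 1:* Almost surely, $\mu_i$ converges to a profile $\mu_\infty\in\mathcal P$, and

$$\operatorname{supp}\mu_{k,\infty}=\Theta_k^\star\quad\text{for every }k\tag{26}$$

In particular, all agents learn their true local states with probability one if $\mathcal P=\{\nu^o\}$, and with probability zero otherwise.

*Proof:* By Lemma 1, $Q_\nu(\mu_i)$ is a nonnegative supermartingale for each $\nu\in\mathcal P$. Almost surely, it has a finite limit for each of the finitely many vertices of $\mathcal P$. Apart from an entropy term that does not depend on $i$, it is linear in $\nu$. On the same event, it therefore has a finite limit for all $\nu\in\mathcal P$ simultaneously.

By Lemma 2, $R(\mu_i)\to0$ almost surely. Fix a sample path with both properties, and let $\mu_\infty$ be a limit point of $\mu_i$. Then $\mu_\infty\in\mathcal P$. The convergent sequence $Q_{\mu_\infty}(\mu_i)$ tends to zero along a subsequence, so it tends to zero, and $\mu_i\to\mu_\infty$.

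By (6), the support of $\mu_{k,\infty}$ lies in $\Theta_k^\star$. Conversely, suppose that $\nu_k(x)>0$ for some $\nu\in\mathcal P$. Since $Q_\nu(\mu_i)$ is bounded, $\mu_{k,i}(x)$ stays away from zero. ∎

On a connected network in which all agents share one state set and the questions are identity maps, $\Theta_k^\star=\bigcap_\ell\Theta_\ell$. We then recover the identifiability condition of [1]. Two small examples without informative signals show what changes with local beliefs.

*Example 1:* Take the complete bipartite graph with three agents on one side and two on the other. Each agent is either idle or has one neighbor as its partner. Each question has three answers: "idle," "partnered with each other," and "partnered elsewhere." In a profile of $\mathcal P$, all agents assign the same probability $w$ to not being idle. Adding the probabilities of partnership over all links gives $3w$ from one side and $2w$ from the other. Hence $w=0$, and the agents learn that they are idle.

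The strategy has carried out a counting argument, even though every local state is compatible with some state of each neighbor. Suppose instead that the agents adopted entire answer distributions in (10). The probabilities of being idle would then evolve by plain averaging, and a common initial value of $1/2$ would never change.

*Example 2:* Place three agents on a triangle, each with local states $\{*,0,1\}$. An agent answers its clockwise neighbor with its state, and its other neighbor with its state after exchanging $0$ and $1$. The only global state is $(*,*,*)$, so the truth is identifiable. However, the profile that is uniform on $\{0,1\}$ lies in $\mathcal P$, and no state is discarded.

We next quantify the speed of learning. Fix sets $F_k$ of false local states, and define

$$e_F(\nu)\triangleq\frac1N\sum_k\nu_k(F_k),\qquad\eta_F(\epsilon)\triangleq\min\{R(\nu):e_F(\nu)\ge\epsilon\}\tag{27}$$

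with the conventions $\min\varnothing=\infty$ and $1/0=\infty$. Thus $\eta_F(\epsilon)$ is the least violation of the constraints (5) that permits an error of $\epsilon$. The *learning time* $T_F(\epsilon)$ is the expected number of instants $i\ge1$, over the whole infinite horizon, at which $e_F(\mu_i)\ge\epsilon$.

*Theorem 2:* Let $0<\epsilon\le1$. For all positive priors,

$$T_F(\epsilon)\le\frac{25J_0}{\delta^2\,\eta_F(\epsilon)^2}\tag{28}$$

Conversely, there are priors with all entries at least $\epsilon^2/(16M)$ for which

$$T_F(\epsilon/2)\ge\frac12\left\lfloor\frac{\epsilon}{\sqrt{8\,\eta_F(\epsilon)\log(32M/(\lambda\epsilon^2))}}\right\rfloor\tag{29}$$

*Proof:* Every instant counted by $T_F(\epsilon)$ has $R(\mu_i)\ge\eta_F(\epsilon)$, so (28) follows from (22).

For (29), we may assume that $\eta_F(\epsilon)$ is finite. Let $\nu$ attain the minimum in (27). Obtain $\mu_{k,0}$ by mixing $\nu_k$ with the uniform distribution, giving the latter weight $\epsilon^2/16$. Then $Q_\nu(\mu_0)\le\epsilon^2/8$, and we may take $\Lambda_1=\log(32M/(\lambda\epsilon^2))$. Since $\Lambda_j\le j\Lambda_1$, Lemma 1 gives

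$$\mathbb EQ_\nu(\mu_i)\le\frac{\epsilon^2}8+i^2\Lambda_1\eta_F(\epsilon)\le\frac{\epsilon^2}4\tag{30}$$

for every $i$ up to the integer part in (29). If $e_F(\mu_i)<\epsilon/2$, the average total variation distance between $\nu_k$ and $\mu_{k,i}$ exceeds $\epsilon/2$, and hence $Q_\nu(\mu_i)\ge\epsilon^2/2$. By (30) and Markov's inequality, this has probability at most $1/2$ at each of these instants. ∎

When $F_k$ contains all false states, (28) also gives a time after which all agents stay correct. Let $0<\gamma<1/2$ and $\epsilon'=\epsilon\gamma/(2N)$. The first time $\tau\ge1$ with $e_F(\mu_\tau)<\epsilon'$ has mean at most $1+T_F(\epsilon')$, and at that time $NQ_{\nu^o}(\mu_\tau)\le\epsilon\gamma$. Apply Markov's inequality to $\tau$ and the maximal inequality to the supermartingale $NQ_{\nu^o}(\mu_i)$ after $\tau$. With probability at least $1-2\gamma$,

$$\mu_{k,i}(\theta_k^o)\ge1-\epsilon\quad\text{for all }k\text{ and all }i\ge\frac{1+T_F(\epsilon')}{\gamma}\tag{31}$$

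## V. Comparison with General Protocols

Example 2 raises the question of whether more sophisticated agents could do better. In an *anonymous protocol*, all agents run the same program. An agent knows its local states, its likelihoods, and the question on each of its locally numbered links. It has no name and no map of the network. In each round, it reads its signal, sends a message on each link, and receives its neighbors' messages. Memory, messages, and computation are unrestricted, so agents may forward everything they have heard.

The set of states that an agent discards may be any measurable function of its history, including its infinite history. A protocol is *sound* if, in every model, almost surely no agent discards its true local state. By Theorem 1, diffusion with uniform priors and the weights (8) is a sound, deterministic, anonymous protocol. We use these priors and weights for the rest of the article, and let $d\ge1$ bound the degrees.

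The next lemma turns a fractional profile into the true state of a larger network. It adapts the covering constructions of [12], [13].

*Lemma 3:* Let $\nu$ be a profile with rational entries. There is a model, called the *replica*, with equally many copies of each agent and with the same bounds $d$ and $M$, that has the following properties.

1. A fraction $\nu_k(x)$ of the copies of agent $k$ have true local state $x$.
2. Under any deterministic anonymous protocol, all but a fraction $M(d+1)^{t+1}R(\nu)$ of the copies have a history through round $t$ with the same law as their original. If $R(\nu)=0$, this holds for every copy and its infinite history.
3. If the original signals are independent across agents and the graph has no cycle of length at most $2t$, the replica may be given independent signals. The statement about round $t$ then also holds for protocols that use private random bits.

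*Proof:* Let $n$ be a common denominator of the entries of $\nu$. Create $n$ copies of each agent $k$, and label $n\nu_k(x)$ of them with $x$. For each link $\{k,\ell\}$, join the copies of $k$ to the copies of $\ell$ by a perfect matching, keeping the question and the link numbers. For every answer $b$, match $n\min\{\nu_{k\ell}(b),\nu_{\ell k}(b)\}$ pairs whose labels both give that answer, and match the rest arbitrarily. The number of pairs that disagree is

$$\frac n2\sum_b|\nu_{k\ell}(b)-\nu_{\ell k}(b)|\le\frac{nM}2\Delta_{k\ell}(\nu)\tag{32}$$

Call a copy of $k$ *defective* if it belongs to a disagreeing pair or its label lies in $\bar\Theta_k$. Since $\alpha_{\ell k}\ge1/(2d)$, the fraction of defective copies is at most $dMR(\nu)$. The fraction within distance $t$ of a defective copy is thus at most $M(d+1)^{t+1}R(\nu)$.

Delete the disagreeing links. Give each copy of $k$ labeled in $\bar\Theta_k$ the likelihood $L_k^o$ under all of its local states. The labels now form a global state, which we take as the truth, and every copy of $k$ has signal law $L_k^o$. This proves property 1.

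Let all copies of $k$ receive the signal $\xi_{k,i}$ of the original model. This is an admissible joint law. We claim that a copy at distance more than $j$ from all defective copies, measured before the deletions, has the history of its original through round $j$. For $j=0$, it has the same local information. For the inductive step, it and its neighbors agree with their originals through round $j-1$ and read the same signals in round $j$, so they send the same messages. If $R(\nu)=0$, there are no defective copies. This proves property 2.

For property 3, give the copies independent signals and random bits. A ball of radius $t$ cannot contain two copies of one agent. Otherwise, a shortest path between them would project to a walk of length at most $2t$ that never backtracks and revisits a vertex, and such a walk contains a cycle. Within any one ball, we can therefore couple the signals and bits of the copies to those of their originals. The preceding induction then applies to the center of the ball. ∎

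*Theorem 3:* Suppose that, under some sound deterministic anonymous protocol, agent $k$ discards $x$ with positive probability in a given model. Then, under the diffusion strategy (9)–(11), agent $k$ discards $x$ almost surely in that model.

*Proof:* Otherwise, Theorem 1 gives $x\in\Theta_k^\star$. The constraints (5) have integer coefficients, so some rational vertex $\nu$ of $\mathcal P$ has $\nu_k(x)>0$. In its replica, some copy of $k$ has true local state $x$. Since $R(\nu)=0$, this copy discards $x$ with positive probability, which contradicts soundness. ∎

In Example 2, one such replica is a hexagon with alternating states $0$ and $1$. Anonymity is needed in Theorem 3, because agents with distinct names could reconstruct the network and relay all the data.

There is also a finite-time comparison. On networks without short cycles, it requires neither determinism nor dependent signals.

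*Theorem 4:* Fix a model, sets $F_k$ of false local states, and $0<\epsilon\le1$. Suppose that a deterministic anonymous protocol stops after $t$ rounds and satisfies the following conditions:

(a) In every model with the bounds $d$ and $M$, the expected fraction of agents that discard their true local state is at most $\epsilon/4$.

(b) In the given model, the expected fraction of agents $k$ that fail to discard all of $F_k$ is at most $\epsilon/4$.

Then, in the given model, diffusion satisfies

$$T_F(\epsilon)\le\frac{100\,M^2(d+1)^{2t+2}\log M}{\delta^2\epsilon^2}\tag{33}$$

If the given model has independent signals and no cycle of length at most $2t$, the protocol may be randomized, and (a) is needed only for models with independent signals.

*Proof:* Run the protocol on the replica of a rational profile $\nu$. A fraction $e_F(\nu)$ of the copies have their true state in the corresponding set $F_k$. Such a copy errs whenever it discards all of $F_k$. By Lemma 3 and conditions (a) and (b),

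$$\frac\epsilon4\ge e_F(\nu)-\frac\epsilon4-M(d+1)^{t+1}R(\nu)\tag{34}$$

By continuity, (34) holds for all profiles. Hence $\eta_F(\epsilon)\ge\epsilon/(2M(d+1)^{t+1})$, and (33) follows from (28). ∎

Diffusion itself meets condition (a) at every time if agents discard the states whose belief is below $M^{-4/\epsilon}$. This follows from $\mathbb EQ_{\nu^o}(\mu_i)\le\log M$ and Markov's inequality.

## VI. Applications

### A. Hidden Matchings

Consider the complete bipartite graph with $n\ge2$ agents on each side. The true state is one of the $n!$ perfect matchings. An agent's local state is its partner, and each link asks whether its two ends are partners. The positive likelihoods are arbitrary. Call a pair *impossible* if it belongs to no perfect matching that gives all agents their true signal laws. Let $F_k$ be the set of impossible partners of agent $k$.

*Corollary 1:* With beliefs of length $n$, the agents almost surely discard every impossible pair, and

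$$T_F(\epsilon)\le\frac{400\,n^6\log n}{\delta^2\epsilon^2}\tag{35}$$

*Proof:* For a profile $\nu$, let $a=\sum_k\nu_k(\bar\Theta_k)$, and let $h$ be the sum of $|\nu_k(\ell)-\nu_\ell(k)|$ over all links. Then $2nR(\nu)=a+h/n$.

Let $H$ be the graph of pairs with $\ell\in\Theta_k$ and $k\in\Theta_\ell$. Form the matrix with entries $\nu_k(\ell)$, for $k$ on the left side. Its rows sum to one, its mass outside $H$ is at most $a+h$, and any set $S'$ of columns has mass at most $|S'|+h$.

Let $(k,\ell)$ be an impossible pair in $H$. The graph $H$ has a perfect matching, but has none after $k$ and $\ell$ are removed. By Hall's theorem, there is a set $S$ of left agents with $k\notin S$ whose neighborhood $S'$ in $H$ contains $\ell$ and has size $|S|$. The rows in $S$ put mass at least $|S|-a-h$ on $S'$. Therefore

$$\nu_k(\ell)\le a+2h\le4n^2R(\nu)$$

The same bound holds for pairs outside $H$ and, by symmetry, for agents on the right side. Hence $e_F\le4n^3R$, and Theorems 1 and 2 apply. ∎

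### B. Expander Networks

We next use the construction of [17] to obtain a learning time that does not grow with $N$. Take a $d$-regular graph whose second largest adjacency eigenvalue is at most $\sigma d$, with $\sigma\ge0$. Each link carries one bit, which is its question. The $d$ bits at each agent must form a word of a binary linear code with dimension at least $3d/5$, minimum distance at least $\gamma d$, and no identically zero coordinate. Counting linear constraints gives $|\Theta|\ge2^{Nd/10}$. For a suitably large fixed $d$, such codes and arbitrarily large such graphs exist with fixed $\gamma>\sigma$.

Let $U$ be any set of at most $uN$ agents with uninformative signals, and suppose that $\Theta_k=\{\theta_k^o\}$ for the other agents. Let $F_k$ contain all false local states.

*Corollary 2:* If $\kappa\triangleq\gamma-\sigma-u>0$, then

$$T_F(\epsilon)\le\frac{70\,d}{\kappa^2\delta^2\epsilon^2}\tag{36}$$

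*Proof:* For a profile $\nu$, put $e_k=1-\nu_k(\theta_k^o)$. Let $z_{k\ell}$ be the probability that $\nu_k$ assigns to the wrong bit on link $\{k,\ell\}$. The distance of the code gives

$$\gamma d\,e_k\le\sum_{\ell\in\mathcal N_k}z_{k\ell}\le\sum_{\ell\in\mathcal N_k}\big[\min\{e_k,e_\ell\}+\Delta_{k\ell}(\nu)\big]\tag{37}$$

By the eigenvalue bound, any $S\subseteq U$ contains at most $d(u+\sigma)|S|$ ordered adjacent pairs. Integrating this over the level sets $\{k\in U:e_k>v\}$ bounds the sum of $\min\{e_k,e_\ell\}$ over the ordered adjacent pairs in $U$ by $d(u+\sigma)\sum_{k\in U}e_k$. Summing (37) over $U$ therefore yields

$$\kappa\sum_{k\in U}e_k\le\sum_{k\notin U}e_k+\frac1d\sum_k\sum_{\ell\in\mathcal N_k}\Delta_{k\ell}(\nu)\tag{38}$$

Since $\alpha_{\ell k}=1/(2d)$ and $\kappa\le1$, we get $e_F\le2R/\kappa$. Now apply (28) with $J_0\le d\log2$. ∎

### C. A Dichotomy for Sensor Catalogs

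Finally, we ask how many coordinates an agent must consider jointly. Let the state lie in $\mathcal D^n$, where $2\le|\mathcal D|<\infty$. Fix a finite catalog of sensor types, each a positive likelihood that depends on at most $a$ coordinates. A type splits the possible values of its coordinates into classes with equal signal laws. Let $\Gamma$ be the set of all these classes, viewed as relations. We assume that one type reads a single coordinate and distinguishes all its values, so that $\Gamma$ contains all singletons.

Given a deployment of sensors and $r\ge a$, the *network of order $r$* has an agent for each sensor and an uninformed agent for each nonempty set of at most $r$ coordinates. Agents that share coordinates are linked, and their question asks for the shared values. We call the network *complete* if every agent with at most $a$ coordinates almost surely discards each local state that cannot be extended to a global state giving all sensors their true signal laws.

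We use the following known result. A list of constraints from $\Gamma$ is *$r$-feasible* if there are distributions on the values of each set of at most $r$ coordinates that agree on intersections and satisfy each constraint with probability one. This is the Sherali-Adams relaxation. The set $\Gamma$ has *bounded width* if a fixed level of local consistency checking decides the satisfiability of all such lists; these sets are characterized in [18]. In that case, there is $r_0\ge a$ such that every $r_0$-feasible list is satisfiable. Otherwise, there is $c>0$ such that, for infinitely many $n$, some unsatisfiable list on $n$ coordinates is $\lfloor cn\rfloor$-feasible. The latter is proved in [19], even for the stronger Lasserre relaxation.

*Corollary 3:* If $\Gamma$ has bounded width, one fixed order makes the network complete for all $n$, all deployments, and all true states. Otherwise, there is $c>0$ such that, for infinitely many $n$, some deployment and true state leave every network of order at most $cn$ incomplete.

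*Proof:* Each sensor imposes the constraint that its coordinates lie in the class of the truth. For the network of order $r$, the polytope $\mathcal P$ consists of the families that witness the $r$-feasibility of this list.

In the first case, take $r=r_0+a$. Suppose that the values $x$ on a set $S$ of at most $a$ coordinates are not discarded. By Theorem 1, some $\nu\in\mathcal P$ gives them positive probability. For each set $W$ of at most $r_0$ coordinates, condition the distribution on $W\cup S$ on these values and take its marginal on $W$. The resulting family shows that the list remains $r_0$-feasible when singleton constraints fixing $x$ are added. That list is then satisfiable, so $x$ extends as required.

In the second case, take an unsatisfiable $\lfloor cn\rfloor$-feasible list, and remove constraints one at a time until it becomes satisfiable. Let $C$ be the last constraint removed. Choose a solution as $\theta^o$, and deploy one sensor for each remaining constraint. The original witness gives a point of $\mathcal P$ at every order between $a$ and $cn$, and it charges some values that satisfy $C$. By Theorem 1, these values are not discarded. Yet no solution of the remaining list satisfies $C$. ∎

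For binary coordinates, every catalog with $a=2$ falls in the first case, while a catalog that contains a three-bit parity sensor falls in the second.

## VII. Conclusion

We studied a diffusion strategy in which agents hold and exchange local beliefs only. On finite undirected networks, with the weights (7) and positive priors and likelihoods, the strategy discards exactly the states excluded by the linear program (6), and the conditioning of that program bounds its learning time. No sound deterministic anonymous protocol discards more, even with unlimited memory and communication. The symmetry of the weights enters through the cancellation in (20), and the case of general directed networks remains open.
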